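# A Second-Order Barrier for Stable Set Covering Algorithms

Claude

*Autonomous unpublished manuscript*

When every column of a set covering problem has at most $w$ ones, the greedy algorithm has approximation ratio $\ln w+O(1)$, and a ratio of $\ln w-O(\ln\ln w)$ is NP-hard. We narrow this gap exponentially for algorithms that react moderately to changes in the data. If adding or deleting a constraint changes $o(\sqrt n)$ of the $n$ output variables in root mean square, then the ratio is at least $\ln w-(1+o(1))\ln\ln\ln w$ as $w\to\infty$, whatever the running time. Under a hypothesis on refuting random formulas, the same bound holds for polynomial-time algorithms that change $o(n)$ variables. Both results follow from a threshold theorem for random instances with $D$ ones per row, where $\ln^3w\le D\le w^2$. In units of $n/D$, the best value that noise-stable algorithms reach is $\ln w-(1+o(1))\ln\ln D$, while the optimum is smaller by $(1+o(1))\ln\ln w$.

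*Key words:* set covering; approximation algorithms; random instances; sensitivity; overlap gap property

## 1. Introduction

We study the unweighted set covering problem

$$\min\ \mathbf e'\mathbf x\quad\text{s.t.}\quad \mathbf{Ax}\ge\mathbf e,\quad \mathbf x\in\{0,1\}^n,\tag{1}$$

where $\mathbf A$ is a binary matrix with at most $w$ ones in each column. Bertsimas et al. (2013) designed a general local search method for binary programs and tested it on random packing and covering problems. They proved a guarantee for packing only. Their work raises the question of how far methods based on small changes can go on covering problems, both on random data and in the worst case.

For packing, the best polynomial-time ratio is now known to be $(1/4+o(1))w$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Hajiaghayi and Mittal 2026). For covering, the question concerns the second-order term. The greedy algorithm has ratio $1+1/2+\dots+1/w$ (Johnson 1974, Lovász 1975), and local search improves this by an additive constant (Duh and Fürer 1997, Fürer and Yu 2011). Trevisan (2001) proved that $\ln w-O(\ln\ln w)$ is hard. Gupta et al. (2023) ask where in between the truth lies.

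Lower bounds of this kind rest on instances that have no small cover, and the loss of $\ln\ln w$ is real for random instances (see Theorem 4). We use instances that do have small covers, and show that a broad class of algorithms cannot find them. Our contributions are the following. All of them assume that $w$ is a sufficiently large constant.

1. On random instances with $D$ ones per row, $\ln^3w\le D\le w^2$, we determine the second-order term of the best value attained by *stable* algorithms (Theorems 1 and 4). This class includes local algorithms and suitably rounded polynomials of degree $o(n)$.

2. We show, with no complexity assumption, that an algorithm with root-mean-square sensitivity $o(\sqrt n)$ cannot have ratio
$$\rho(w)=\ln w-\ln\ln\ln w-\ln\ln\ln\ln w-11\tag{2}$$
(Theorem 2). The same holds for distributed algorithms that run for at most $\ln n/(10\ln w)$ rounds.

3. Under a refutation hypothesis for random formulas, we show that *every* polynomial-time algorithm with ratio $\rho(w)$ must outperform all stable algorithms on random instances. In particular, its sensitivity cannot be $o(n)$ (Theorem 3).

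We do not prove that the ratio (2) is NP-hard. Nor do we claim that a sequential local search run to termination, such as that of Bertsimas et al. (2013), is stable.

Our proof belongs to the overlap gap method of Gamarnik and Sudan (2017). From Wein (2022) and Bresler and Huang (2021) we take the idea of following an algorithm along a chain of correlated instances and recording each output that is sufficiently new. From Huang and Sellke (2025) we take the lower bound on the probability that the whole chain succeeds.

The additional ingredient is a division of covers into *rigid* and *soft* ones. We count the two kinds at different scales, and we restrict the entire chain to one kind.

Dhawan and Wang (2024) treat the complementary independent set problem when $D$ is fixed and the degree grows. There a cover contains almost all columns, whereas here it contains a vanishing fraction as $w$ grows. Sensitivity was introduced by Varma and Yoshida (2021), and Fleming et al. (2026) derive sensitivity lower bounds for set covering from label cover. The usual definition controls the mean change. Our root-mean-square condition is more restrictive.

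Section 2 defines the instances and the classes of algorithms. Section 3 proves the lower bound for random instances, and §4 derives the worst-case consequences. Section 5 shows that the bound is sharp on random instances and locates the optimum.

## 2. Instances and Algorithms

### 2.1. Notation

Throughout, $w$ exceeds a large absolute constant, and $D$ is an integer. We write

$$\ell=\ln w,\qquad \lambda=\ln D,\qquad\text{and assume}\quad \ell^3\le D\le w^2 .$$

An even integer $M$ tends to infinity while $w$ and $D$ stay fixed. In §§2–4, implied constants may depend on $w$ and $D$ unless they occur in an approximation ratio.

There is a set $V$ of $n=DM$ columns. An instance $X$ is a list of $m=wM/2$ independent rows. A row is a tuple $u=(u_1,\dots,u_D)$ of independent columns, with $u_j$ uniform in a *block* $V_j$. We use two models:

- In the *uniform model*, $V_1=\dots=V_D=V$.
- In the *partite model*, $V_1,\dots,V_D$ partition $V$ into sets of size $M$.

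In both, the expected number of rows containing a given column is at most $w/2$. A *cover* is a set of columns that meets every row. We identify sets with their indicator vectors.

For $g:V\to\mathbb R$, let $\|g\|=\sum_v|g(v)|/M$, and let $\langle g\rangle_j$ be the average of $g$ over $V_j$. In both models, $\sum_j\langle g\rangle_j=\|g\|$ for $g\ge0$. For $q\in[0,1]^V$, define:

- $f_q(u)=\prod_j(1-q(u_j))$, the extent to which $q$ misses the row $u$;
- $\mu(q)=\mathbb E f_q(u)=\prod_j(1-\langle q\rangle_j)$;
- $U_X(q)=\sum_{u\in X}f_q(u)$.

Thus a set $C$ is a cover exactly when $U_X(C)=0$. Finally, put

$$s=5\ln\ln\ell,\qquad t=\ell-\ln\lambda-\ln s-7,\qquad \beta=e^{-t}/2 .$$

A set $C$ is *small* if $\langle C\rangle_j\le t/D$ for every $j$. In the uniform model, this means $|C|\le tM$. For large $w$,

$$m\beta\ge270\,s\lambda M,\qquad \beta\le\ell^{-2},\qquad \mu(C)\ge(1-t/D)^D\ge1.5\beta\ \text{ for small }C.\tag{3}$$

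### 2.2. Stability and Sensitivity

An algorithm maps an instance $X$ and an independent random seed $\omega$ to a set of columns $C(X,\omega)$. Let $X^\eta$ be obtained from $X$ by redrawing each row independently with probability $\eta$. The algorithm is *stable* if there is a sequence $\eta=\eta(n)$ with $n\eta\to\infty$ such that

$$|C(X,\omega)\,\triangle\, C(X^\eta,\omega)|/n\to0\quad\text{in probability}.$$

Two examples show the scope of this definition.

- Suppose that each column is decided from its neighborhood of bounded radius in the row–column incidence graph, together with random labels. Then the algorithm is stable, with $\eta=n^{-1/2}$. This covers any bounded number of parallel rounds of connected exchanges of bounded size.

- Suppose that $F(X)\in\mathbb R^V$ is a sum of functions that each depend on at most $\Delta=o(n)$ rows, and that $\mathbb E\|F\|_2^2=O(n)$. Select column $v$ if $F_v(X)$ exceeds an independent uniform threshold in $[0,1]$. The Efron–Stein decomposition gives $\mathbb E\|F(X)-F(X^\eta)\|_2^2=O(\eta\Delta n)$. The output therefore changes in $O(n\sqrt{\eta\Delta})$ columns in expectation, and the algorithm is stable with $\eta=(n\Delta)^{-1/2}$.

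For worst-case statements, let $\mathcal I_w$ be the class of instances of (1) with at most $w$ ones per column and at most $3\ell^3$ ones per row. An algorithm $\mathcal A$ that always returns a cover has *ratio* $\rho$ if $\mathbb E_\omega|\mathcal A(I,\omega)|\le\rho\,\mathrm{OPT}(I)$ for all $I\in\mathcal I_w$. Its *sensitivity* is

$$L(n)=\max_{I,I'}\Big(\mathbb E_\omega|\mathcal A(I,\omega)\,\triangle\,\mathcal A(I',\omega)|^2\Big)^{1/2},$$

where $I,I'\in\mathcal I_w$ have $n$ columns and differ by the insertion of one row.

A ratio of $\ln w+O(1)$ is attainable with sensitivity bounded independently of $n$. It suffices to solve the linear relaxation locally to within a factor $1+1/\ell$ (Kuhn et al. 2006), round randomly, and add one column for each uncovered row.

## 3. A Lower Bound for Random Instances

**Theorem 1.** *Let $w$ be sufficiently large, and let $\ln^3w\le D\le w^2$. In either model, the probability that a stable algorithm returns a small cover tends to zero as $n\to\infty$.*

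The proof comes at the end of the section, after five lemmas. Fix $\eta$ from the definition of stability. Let $X_0,X_1,\dots$ be the stationary Markov chain in which $X_{\tau+1}=X_\tau^\eta$. Put

$$r=\lceil\ell\rceil,\qquad N_0=\lceil3/\eta\rceil,\qquad N=2rN_0=o(n).$$

Within $N_0$ steps, each row is redrawn with probability greater than $0.9$.

### 3.1. Ladders

Let $Z=\{0,\frac12,1\}^V$. For a partition $\mathcal P$ of $V$, let $\operatorname{dist}(z,\mathcal P)$ be the minimum of $\|z-y\|$ over all $y\in Z$ that are constant on the cells of $\mathcal P$.

Given $z_0,z_1,\ldots\in Z$, let $\mathcal P_i$ be the partition generated by the blocks and by the level sets of $z_0,\dots,z_{i-1}$. We call $(z_0,\dots,z_r)$ a *$\sigma$-ladder* if

$$\|z_0\|\le2\ell\qquad\text{and}\qquad \sigma\le\operatorname{dist}(z_i,\mathcal P_i)\le2\sigma\quad(1\le i\le r).$$

Any two members of a $\sigma$-ladder are at distance at least $\sigma$.

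**Lemma 1.** *Let $5\le\sigma\le\ell$. If $\mathcal P$ has $O(1)$ cells, then $O(e^{2\sigma\lambda M})$ vectors $z\in Z$ satisfy $\operatorname{dist}(z,\mathcal P)\le\sigma$. For large $M$, there are at most $e^{5r\sigma\lambda M}$ $\sigma$-ladders.*

*Proof.* Let $3\le a\le 2\ell$. A vector within distance $a$ of a given $y\in Z$ differs from it in at most $2aM$ coordinates. The number of such vectors is at most

$$\Big(\frac{2en}{2aM}\Big)^{2aM}\le e^{2a\lambda M}.$$

Only $O(1)$ vectors of $Z$ are constant on the cells of $\mathcal P$, which proves the first claim. Each $\mathcal P_i$ has at most $D3^r$ cells. Choosing the members of a ladder in order therefore gives $O(e^{(4\ell+4r\sigma)\lambda M})$ possibilities, and $4\ell<r\sigma$. □

### 3.2. Rigid and Soft Covers

Call $z\in Z$ *diffuse* if

$$\mu(z)\ge\beta\qquad\text{and}\qquad\|z(1-z)\|\ge s/5 .$$

Let $C$ be a small cover of $X$. A *witness* for $C$ is a diffuse vector $z$ such that

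$$\|z-C\|\le5s\qquad\text{and}\qquad U_X(z)\le m\beta/2 .$$

We call $C$ *soft* if it has a witness, and *rigid* otherwise. Informally, a soft cover remains unusually good after it is blurred, and a rigid cover does not. We call $X$ *clean* if at most $\sqrt M$ of its rows repeat a column. By Markov's inequality, $X$ is clean with probability $1-o(1)$.

**Lemma 2.** *Let $M$ be large, let $X$ be clean, and let $C$ be a rigid small cover. Suppose that $\mathcal P$ refines the blocks and that $s\le\operatorname{dist}(C,\mathcal P)\le2s$. Let $q$ be obtained by averaging $C$ over each cell of $\mathcal P$. Then $U_X(q)>m\beta/5$.*

*Proof.* We have $\operatorname{dist}(C,\mathcal P)=\|\min(q,1-q)\|$. Hence

$$s/2\le\|q(1-q)\|\le2s,\qquad \|q-C\|=2\|q(1-q)\|\le4s .$$

Independently for each $v$, let $z(v)$ be the average of two independent Bernoulli variables with mean $q(v)$. Then

$$\mathbb E\langle z\rangle_j=\langle C\rangle_j,\qquad \mathbb E\|z-C\|\le4s,\qquad \mathbb E\|z(1-z)\|=\tfrac12\|q(1-q)\|\ge s/4 .$$

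Each of these quantities has variance $O(1/M)$, uniformly in $q$. By (3), with probability $1-o(1)$ the vector $z$ is diffuse and lies within distance $5s$ of $C$.

A row with distinct columns satisfies $\mathbb Ef_z(u)=f_q(u)$. If $U_X(q)\le m\beta/5$, then

$$\mathbb EU_X(z)\le m\beta/5+\sqrt M\le m\beta/4 .$$

So $U_X(z)\le m\beta/2$ with probability at least $1/2$. Some outcome is then a witness, which contradicts rigidity. □

The next two lemmas bound the probabilities associated with the two kinds of covers.

**Lemma 3.** (a) *Fix sets $z_0,\dots,z_r\subseteq V$ and times $\tau_1,\dots,\tau_r\le N$. Let $q_i$ be the average of $z_i$ over the cells of $\mathcal P_i$. The probability that*

$$U_{X_{\tau_i}}(z_i)=0\quad\text{and}\quad U_{X_{\tau_i}}(q_i)>m\beta/5\qquad\text{for all }1\le i\le r$$

*is at most $\exp(-rm\beta/5)$.*

(b) *For every fixed small set $z$ and every value of $X_0$,*
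$$\mathbb P\big(U_{X_{N_0}}(z)=0\mid X_0\big)\le\exp(-0.9m\beta).$$

*Proof.* (a) Condition on the times at which each row is redrawn. The entries of all rows ever drawn are then independent. Let $\mathcal F_i$ record, for each such entry, the cell of $\mathcal P_i$ that contains it. These $\sigma$-fields increase with $i$.

Given $\mathcal F_i$, the entries are independent and uniform in their cells. A row $u$ of $X_{\tau_i}$ is therefore missed by $z_i$ with conditional probability $f_{q_i}(u)$, independently of the other rows of that instance. The number $f_{q_i}(u)$ is $\mathcal F_i$-measurable. Thus

$$\mathbb P\big(U_{X_{\tau_i}}(z_i)=0\mid\mathcal F_i\big)\le\exp\big(-U_{X_{\tau_i}}(q_i)\big).$$

It follows that the event for index $i$ has conditional probability at most $e^{-m\beta/5}$ given $\mathcal F_i$. That event is $\mathcal F_{i+1}$-measurable, so the $r$ bounds multiply.

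(b) Independently for each row, with probability at least $0.9\beta$ the row is redrawn and its final version is missed by $z$. □

We will use a standard lower-tail bound. For independent nonnegative variables $G_k$ and $a>0$,

$$\mathbb P\Big(\sum_kG_k\le\sum_k\mathbb EG_k-a\Big)\le\exp\Big(-\frac{a^2}{2\sum_k\mathbb EG_k^2}\Big).\tag{4}$$

It follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

**Lemma 4.** (a) *Fix diffuse vectors $z_1,\dots,z_r$ at pairwise distance at least $4\ln\ell$, and fix times $\tau_1,\dots,\tau_r$. The probability that $U_{X_{\tau_i}}(z_i)\le m\beta/2$ for all $i$ is at most $\exp(-rm\beta\ln\ell/16)$.*

(b) *For every fixed diffuse $z$ and every value of $X_0$,*
$$\mathbb P\big(U_{X_{N_0}}(z)\le m\beta/2\mid X_0\big)\le\exp(-0.08\,m\beta\ln\ell).$$

*Proof.* We have $a-b\le ae^{-b}$ for $0\le b\le a\le1$. So for a random row $u$,

$$\mathbb E f_z(u)f_{z'}(u)=\prod_j\big(\langle1-z\rangle_j-\langle(1-z)z'\rangle_j\big)\le\mu(z)\,e^{-\|(1-z)z'\|}.$$

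For diffuse $z$, set $g_z=\beta f_z/\mu(z)$. Then $g_z\le f_z$ and $\mathbb Eg_z=\beta$. Take the geometric mean of the last bound and the same bound with $z$ and $z'$ exchanged. Since $(1-z)z'+(1-z')z\ge|z-z'|$, we obtain

$$\mathbb Eg_z^2\le\beta e^{-s/5}=\frac{\beta}{\ln\ell},\qquad \mathbb Eg_zg_{z'}\le\beta e^{-\|z-z'\|/2}.\tag{5}$$

(a) Let $u^k(\tau)$ be row $k$ at time $\tau$, and put $G_k=\sum_ig_{z_i}(u^k(\tau_i))$. These variables are independent, with mean $r\beta$.

Consider a cross term of $G_k^2$, and condition on whether the row is redrawn between the two times. If it is, the term has mean $\beta^2$. If it is not, (5) applies. In both cases the mean is at most $\beta\ell^{-2}$. Hence

$$\mathbb EG_k^2\le\frac{r\beta}{\ln\ell}+\frac{r^2\beta}{\ell^2}\le\frac{2r\beta}{\ln\ell}.$$

The event in question implies $\sum_kG_k\le rm\beta/2$. Apply (4) with $a=rm\beta/2$.

(b) Let $G_k=g_z(u^k(N_0))$ if row $k$ has been redrawn, and $G_k=0$ otherwise. Given $X_0$, these variables are independent, with mean at least $0.9\beta$ and second moment at most $\beta/\ln\ell$. Apply (4) with $a=0.4m\beta$. □

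### 3.3. Following the Algorithm

The last lemma is the positivity argument of Huang and Sellke (2025). We apply it to an event that specifies the kind of cover returned.

**Lemma 5.** *Consider a stable algorithm and a set $\mathcal G$ of pairs $(X,\omega)$ that has probability at least a constant $p>0$. With probability $e^{-o(n)}$, all of $(X_0,\omega),\dots,(X_N,\omega)$ lie in $\mathcal G$, and consecutive outputs are at distance at most $1$.*

*Proof.* For fixed $\omega$, let $\varphi_\omega(X,X')$ indicate that $(X,\omega)$ and $(X',\omega)$ lie in $\mathcal G$ and that $\|C(X,\omega)-C(X',\omega)\|\le1$.

The transition operator is a tensor product of positive semidefinite operators. By the Cauchy–Schwarz inequality, $(X_0,\omega)$ and $(X_1,\omega)$ both lie in $\mathcal G$ with probability at least $p^2$. Stability then gives $\mathbb E\varphi_\omega(X_0,X_1)\ge p^2/2$ for large $n$.

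Let $K_\omega$ be the transition kernel multiplied by $\varphi_\omega$. It is self-adjoint with respect to the law of $X$. Since $N$ is even, Jensen's inequality, applied to the spectral measure and then to $\omega$, shows that the required probability satisfies

$$\mathbb E_\omega\langle\mathbf 1,K_\omega^N\mathbf 1\rangle\ge\mathbb E_\omega\langle\mathbf 1,K_\omega\mathbf 1\rangle^N\ge(p^2/2)^N=e^{-o(n)}.\qquad\square$$

*Proof of Theorem 1.* Suppose that the success probability is bounded away from zero along a subsequence. After passing to a further subsequence, one of the following events has probability bounded away from zero. Call it $\mathcal G$.

- *Rigid case.* The instance is clean and the output is a rigid small cover. On $\mathcal G$, let $z(X,\omega)$ be the output. Put $\sigma=s$.
- *Soft case.* The output is a soft small cover. On $\mathcal G$, let $z(X,\omega)$ be its lexicographically first witness. Put $\sigma=4\ln\ell$.

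Outside $\mathcal G$, set $z(X,\omega)=0$. We use Lemma 3 in the rigid case and Lemma 4 in the soft case. By (3), in either case the bound in part (a) is at most $e^{-6r\sigma\lambda M}$, and the bound in part (b) is at most $e^{-3\sigma\lambda M}$.

Let $\mathcal E$ be the event of Lemma 5. On $\mathcal E$, every vector $z(X_\tau,\omega)$ with $\tau\le N$ has norm at most $t+5s\le2\ell$. Consecutive vectors are at distance at most $\sigma$. In the soft case, this holds because $10s+1\le4\ln\ell$.

Set $\tau_0=0$ and $z_0=z(X_0,\omega)$. For $1\le i\le r$, let $\tau_i$ be the first time after $\tau_{i-1}$ at which $\operatorname{dist}(z(X_\tau,\omega),\mathcal P_i)\ge\sigma$, and put $z_i=z(X_{\tau_i},\omega)$. Given $\omega$, these are stopping times. On $\mathcal E$, one of two things happens.

First, there may be a least $i$ with $\tau_i>\tau_{i-1}+N_0$. At time $\tau_{i-1}+N_0\le N$, the current vector is then within distance $\sigma$ of $\mathcal P_i$. By Lemma 1, it is one of $O(e^{2\sigma\lambda M})$ candidates, and the list of candidates is determined at time $\tau_{i-1}$. The vector is a small cover of the current instance in the rigid case, and it is diffuse with $U\le m\beta/2$ in the soft case. By the strong Markov property and part (b), this possibility has probability $O(e^{-\sigma\lambda M})$.

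Otherwise, $\tau_r\le N$. One step before $\tau_i$, the distance to $\mathcal P_i$ is less than $\sigma$. So $(z_0,\dots,z_r)$ is a $\sigma$-ladder. The event of part (a) then occurs for this ladder and these times. In the rigid case this follows from Lemma 2, and in the soft case from the definition of a witness. A union bound over all ladders and times gives probability at most

$$N^re^{5r\sigma\lambda M}e^{-6r\sigma\lambda M}.$$

Thus $\mathbb P(\mathcal E)\le e^{-\Omega(n)}$, which contradicts Lemma 5. □

## 4. Worst-Case Guarantees

We now turn Theorem 1 into lower bounds on approximation ratios. Recall $\rho(w)$ from (2).

**Theorem 2.** *For sufficiently large $w$, no algorithm has both ratio $\rho(w)$ on $\mathcal I_w$ and sensitivity $o(\sqrt n)$. There is no restriction on running time.*

Consider a distributed algorithm on the incidence graph that runs for $R$ rounds, with unbounded messages and computation, and always returns a cover. Inserting a row affects at most $w^{2R+2}$ columns. Theorem 2 therefore excludes ratio $\rho(w)$ whenever $R\le\ln n/(10\ln w)$.

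To pass from $\sqrt n$ to $n$, we use a version of the hypotheses of Feige (2002) and Barak et al. (2013) for larger alphabets.

**Hypothesis 1.** *Fix a prime $q$ and a rational $c>0$. A random formula on $\nu$ variables $y_i\in\mathbb F_q$ has $\lfloor c\nu\rfloor$ independent clauses, each a disjunction of $q+1$ independent uniform literals of the form $y_i=a$. No randomized polynomial-time algorithm both*

- *rejects each satisfiable formula with probability at most $1/4$, and*
- *for infinitely many $\nu$, rejects a random formula with probability at least $3/4$.*

These clauses support a pairwise uniform distribution. Indeed, for uniform $a,b\in\mathbb F_q$, the vector $((a+bj)_{j\in\mathbb F_q},b)$ is pairwise uniform and always has a zero coordinate. For predicates with this property, Kothari et al. (2017) prove that sum-of-squares refutations require linear degree.

**Theorem 3.** *Assume Hypothesis 1, and let $w$ be sufficiently large. There is a $D\in[\ell^3,3\ell^3]$ with the following property. Every polynomial-time algorithm with ratio $\rho(w)$ on $\mathcal I_w$ yields a polynomial-time algorithm that finds a small cover in the uniform model, with probability bounded away from zero along an infinite sequence of sizes. Moreover, the given algorithm cannot have sensitivity $o(n)$.*

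Both proofs start by removing the columns of large degree. Let $\ell^3\le D\le3\ell^3$. Then $\lambda\le4\ln\ell$, and so $\rho(w)\le t-1$.

Let $H(X)$ be the set of columns that lie in more than $w$ rows. Delete all rows that meet $H(X)$, and regard each remaining row as an unordered set. Call the result $X^\circ$, so that $X^\circ\in\mathcal I_w$. Given an algorithm $\mathcal A$ and a uniformly random permutation $\pi$ of $V$, define

$$B=\pi^{-1}\mathcal A(\pi X^\circ,\omega),\qquad C=B\cup H(X).\tag{6}$$

**Lemma 6.** *In either model, $C$ is a cover of $X$, and $|H(X)|\le M/(4D)$ with probability $1-o(1)$. If $\mathcal A$ has sensitivity $L=o(n)$, then (6), with seed $(\pi,\omega)$, is stable.*

*Proof.* The set $B$ covers the rows of $X^\circ$, and $H(X)$ covers the rest.

The Chernoff bound gives $\mathbb E|H(X)|\le ne^{-w/6}\le M/(8D)$. Replacing one row changes $H(X)$ in at most $2D$ columns, so $|H(X)|$ has variance $O(n)$. This proves the bound on $|H(X)|$.

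A column that enters or leaves $H(X)$ in such a replacement lies in at most $w+1$ rows. Hence $X^\circ$ changes by $O(1)$ deletions and insertions. Performing the deletions first keeps all intermediate instances in $\mathcal I_w$. So $B$ and $C$ change by $O(L+1)$ columns in root mean square over $\omega$.

With $\eta=(n(L+1))^{-1/2}$, we have $n\eta\to\infty$. The expected change in $C$ between $X$ and $X^\eta$ is $O(\eta n(L+1))=o(n)$. □

*Proof of Theorem 2.* Suppose that $\mathcal A$ has ratio $\rho(w)$ and sensitivity $L=o(\sqrt n)$. Use the partite model with $D=\lceil\ell^3\rceil$. The block $V_1$ is a cover, so $\mathbb E|B|\le(t-1)M$. By Markov's inequality,

$$\mathbb P\big(|B|\le(t-\tfrac12)M\big)\ge\frac1{2t}.\tag{7}$$

We show that $B$ is spread evenly over the blocks. Let $Y_j=|B\cap V_j|$, and let $\phi$ be a permutation of $V$ that exchanges two blocks and fixes the other columns. With rows regarded as sets, $(\phi X,\pi\phi^{-1})$ has the same law as $(X,\pi)$. It presents the same input to $\mathcal A$, and it replaces $B$ by $\phi B$. Thus $\mathbb E[Y_j\mid\omega]$ does not depend on $j$.

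Replacing one row of $X$ changes $Y_j$ by $O(L+1)$ in root mean square. So does composing $\pi$ with a transposition, because this alters at most $2w$ rows of $\pi X^\circ$.

We apply the Efron–Stein inequality to the rows. To $\pi$ we apply the Poincaré inequality for random transpositions (Diaconis and Shahshahani 1981), which states that

$$\operatorname{Var}h(\pi)\le\frac n4\,\mathbb E\big(h(\pi)-h(\pi\circ(a\,b))\big)^2$$

for independent uniform $a,b\in V$. Together they give

$$\mathbb E_\omega\operatorname{Var}(Y_j\mid\omega)=O\big(n(L+1)^2\big)=o(n^2).$$

With probability $1-o(1)$, therefore, $Y_j\le|B|/D+o(n)$ for every $j$.

By (7) and Lemma 6, with probability at least $1/(2t)-o(1)$ we have, for every $j$,

$$|C\cap V_j|\le\frac{(t-1/2)M}{D}+\frac M{4D}+o(n)\le\frac{tM}D .$$

So the stable algorithm (6) finds a small cover with probability bounded away from zero. This contradicts Theorem 1. □

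*Proof of Theorem 3.* Choose a prime $q\in[\ell^3,2\ell^3]$, put $D=q+1$, and let $M$ run through the multiples of $2q$. Identify the columns with the literals on $\nu=n/q$ variables. An instance of the uniform model is then a random formula as in Hypothesis 1, with $c=wq/(2D)$.

If a formula is satisfiable, its true literals form a cover of size $(1+1/q)M$. For such a formula,

$$\mathbb E|B|\le(t-1)(1+1/q)M\le(t-\tfrac34)M .$$

Hence $|B|\le(t-\frac12)M$ with probability at least $1/(4t)$.

Compute $B$ independently $\lceil8t\rceil$ times, and reject the formula if every result has size greater than $(t-\frac12)M$. A satisfiable formula is rejected with probability at most $e^{-2}<1/4$. By Hypothesis 1, a random formula is rejected with probability less than $3/4$ for all large admissible $M$.

It follows that, on a random formula, a single run gives $|B|\le(t-\frac12)M$ with probability at least $1/(4\lceil8t\rceil)$. By Lemma 6, $C$ is then a small cover with probability bounded away from zero. Theorem 1 shows that (6) is not stable, so the sensitivity of $\mathcal A$ is not $o(n)$. □

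In particular, suppose that Hypothesis 1 holds and that polynomial-time algorithms cannot pass the barrier of Theorem 1 in the uniform model. Then no polynomial-time algorithm has ratio $\rho(w)$. Both suppositions are unproved.

## 5. Sharpness on Random Instances

**Theorem 4.** *Let $w$ be sufficiently large, and let $\ln^3w\le D\le w^2$. In the uniform model, the following hold with probability $1-o(1)$.*

(a) *A stable polynomial-time algorithm finds a cover of size at most $(\ell-\ln\lambda+2\ln\ln\lambda+3)M$.*

(b) *The optimum satisfies*
$$\ell-\ln\lambda-\ln\ell-2\ \le\ \mathrm{OPT}/M\ \le\ \ell-\ln\lambda-\ln\ell+5 .$$

As $w\to\infty$, both $\ln s$ and $\ln\ln\lambda$ are $o(\ln\lambda)$. Theorems 1 and 4(a) thus place the threshold for stable algorithms at $(\ln w-(1+o(1))\ln\ln D)M$. Part (b) shows that the covers excluded by Theorem 1 do exist, so a bound on the optimum of these instances could not have given that theorem.

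*Proof of* (a). Put $x=\lambda/(\ln\lambda)^2$ and $K=\lceil x\ln x\rceil$. Let $\theta$ be the probability that a Poisson variable with mean $x$ equals $K-1$. Then

$$\ln(1/\theta)\le x+K\ln(K/x)\le\lambda/2,$$

and so $\ln x\le D\theta$. Define $p$ by $(w/2)(1-p)^{D-1}=x$. The algorithm has three steps.

1. Select each column independently with probability $p$.
2. Among the columns that lie in exactly $K$ rows left uncovered by Step 1, select each independently with probability $\ln x/(D\theta)$.
3. Select one column from each row that is still uncovered.

Step 1 costs $pn\le M\ln(w/x)$ in expectation. It leaves at most $(x+o(1))M$ rows uncovered in expectation.

As $n\to\infty$, bounded neighborhoods in the incidence graph converge to trees in which the columns have Poisson degrees. In this limit, an unselected column lies in a Poisson$(x)$ number of uncovered rows. That number equals $K$ with probability $\theta x/K$. Step 2 therefore costs at most

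$$(1+o(1))\,n\cdot\frac{\theta x}{K}\cdot\frac{\ln x}{D\theta}\le(1+o(1))M .$$

For an uncovered row, the numbers of other uncovered rows at its $D$ columns are, in the limit, independent Poisson$(x)$ variables. The row survives Step 2 with limiting probability $(1-\ln x/D)^D\le1/x$. So Step 3 costs at most $(1+o(1))M$.

Every decision depends on a neighborhood of bounded radius. Hence the algorithm is stable, and the size of its output has variance $o(n^2)$. The claim follows. □

*Proof of* (b). Let $t_1=\ell-\ln\lambda-\ln\ell-2$. There are at most $e^{\ell\lambda M}$ sets of size at most $t_1M$. Each is a cover with probability at most $\exp(-me^{-t_1}/2)=\exp(-e^2\ell\lambda M/4)$. This proves the lower bound.

For the upper bound, we combine a second moment estimate with concentration, following Frieze (1990). Put

$$t_0=\lceil\ell-\ln\lambda-\ln\ell\rceil+3,\qquad \gamma=t_0/D,\qquad b=(1-\gamma)^D\le e^{-t_0},\qquad y_0=t_0^2/D\le D^{-1/3}.$$

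Let $W$ count the covers of size $t_0M$. Consider two sets of this size whose intersection has size $(y_0+y)M$. A random row misses both with probability

$$\big((1-\gamma)^2+y/D\big)^D\le b^2e^{y/(1-\gamma)^2}.$$

Divide the probability that both sets are covers by $(1-b)^{2m}$. The result is at most $1$ for $y\le0$. Since $\gamma t_0\le1/\ell$, it is at most $\exp(2wb^2(e^y-1)M)$ for $0\le y\le t_0$.

For $y\ge0$, the Chernoff bound for the hypergeometric distribution shows that the fraction of pairs with this intersection size is at most $e^{-J(y)M}$, where

$$J(y)=(y_0+y)\ln(1+y/y_0)-y .$$

We distinguish two ranges.

- For $0\le y\le1$, we have $J(y)\ge y^2/4$. Therefore
$$2wb^2(e^y-1)-J(y)\le4wb^2y-y^2/4\le16w^2b^4\le w^{-3/2}.$$

- For $1\le y\le t_0$, we have $J(y)\ge\lambda y/4$ and $e^y/y\le e^{t_0}/t_0$. Therefore
$$2wb^2e^y\le2we^{-t_0}y/t_0\le\lambda y/4\le J(y).$$

It follows that $\mathbb EW^2\le(n+1)e^{w^{-3/2}M}(\mathbb EW)^2$. For large $M$, this gives

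$$\mathbb P(\mathrm{OPT}\le t_0M)\ge e^{-2w^{-3/2}M}.$$

Replacing one row changes $\mathrm{OPT}$ by at most $1$. By the bounded differences inequality, a deviation of $M/2$ from the mean, in either direction, has probability at most $e^{-M/w}$. Comparing the two estimates gives $\mathbb E\,\mathrm{OPT}\le(t_0+1/2)M$. Hence $\mathrm{OPT}\le(t_0+1)M$ with probability $1-o(1)$. □

## 6. Conclusions

On random set covering problems in the range studied here, stable algorithms stop at a level that exceeds the optimum by $(1+o(1))\ln\ln w$ in units of $n/D$. A three-step rule already attains the second-order term of this level. In the worst case, algorithms of sensitivity $o(\sqrt n)$ can improve on the greedy ratio by at most $(1+o(1))\ln\ln\ln w$, whereas the known NP-hardness bound leaves room for an improvement of order $\ln\ln w$.

These results are asymptotic and say nothing about the small values of $w$ used in computational studies. We have shown sharpness only on random instances. The main question we leave open is whether the bound (2) holds for all polynomial-time algorithms under a worst-case complexity assumption.
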